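# Predicting while learning: the regret of correlated bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the correlated bandit problem of Boda and Prashanth, a learner samples pairs of arms in order to find the arm that predicts all $K$ arms with the least mean-squared error (MSE). We ask what it costs to make the predictions while learning. In each round the learner estimates every arm from the first arm of its pair and sees the second as feedback. It is compared with the best arm equipped with its best linear predictor. We determine the minimax regret per arm, up to logarithmic factors, for every horizon $n\ge K$. For i.i.d. readings, and for any bounded sequence fixed in advance, it is $\sqrt{Kn}$. This is the rate of an ordinary $K$-armed bandit, although $K^2$ regression coefficients are unknown. If the readings may react to past pulls, the regret is $K^{1/3}n^{2/3}$ up to $n=K^{5/2}$, stays at $K^2$ up to $n=K^3$, and only then becomes $\sqrt{Kn}$. This gap is specific to pairs: a third arm per round removes it.

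## 1 Introduction

Boda and Prashanth (2019) model the choice of a representative sensor as a bandit problem. There are $K$ correlated zero-mean arms $X_1,\dots,X_K$, two of which can be sampled in a round. Arm $i$ is scored by

$$\mathcal E_i=\min_{w\in\mathbb R^K}\sum_{j=1}^K\mathbb E\,(X_j-w_jX_i)^2=\sum_{j\ne i}\sigma_j^2(1-\rho_{ij}^2),\tag{1}$$

where $\sigma_j^2$ and $\rho_{ij}$ are the variances and correlations. Their goal is to name the minimizer when a sampling budget runs out.

A network in service has to report estimates during the search as well. Moreover, the index of the best arm does not by itself achieve the error (1), since the $K$ coefficients of that arm are also needed. We therefore ask how much squared error a learner must accumulate beyond that of an observer who knows both the arm and its coefficients.

Three difficulties separate this question from a classical bandit problem.

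(i) Each arm carries $K$ coefficients, and a pull informs one of them. Training the arms separately takes about $K^2$ rounds.

(ii) Training can be shared through the covariance matrix, but this controls only the average error over the arms played. A rarely played best arm can keep a poor predictor, and so continue to look bad.

(iii) An arm can be evaluated without being trained, by probing the same few partners again. This fails if the environment reacts to the probes.

Our results give the following minimax rates for the regret per arm, up to powers of $\ln n$.

| Readings | Pairs | Triples |
|---|---|---|
| i.i.d. | $\sqrt{Kn}$ | $\sqrt{Kn}$ |
| fixed in advance | $\sqrt{Kn}$ | $\sqrt{Kn}$ |
| reacting to past pulls | $\min\{K^{1/3}n^{2/3},\,K^2+\sqrt{Kn}\}$ | $\sqrt{Kn}$ |

First, we construct an estimator of the error that an arm would incur had it been trained on complete data. Combined with a predictor shared by all arms, it gives regret $\tilde O(\sqrt{Kn})$ on every fixed sequence. The average regret is thus small after $\tilde O(K)$ rounds, when almost all pairs have never been pulled.

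Second, we treat readings that react to the learner. Here the algorithm learns a subspace from uniformly sampled pairs and regresses within it.

Third, we prove matching lower bounds. The main one uses an environment that hides a good arm perfectly: everything the learner sees is independent of the identity of that arm.

The closest work is that of Boda and Prashanth (2019) and its extension to subsets by Ghosh et al. (2022). Both study estimation and identification, and we know of no earlier regret analysis of the problem. Exploring and then committing, with the concentration bound of the former paper, gives a rate of $K^{5/3}n^{2/3}$. Exponential weights over arms and discretized bounded coefficients (Auer et al., 2002) gives $K\sqrt n$.

Several neighbouring problems have different feedback. Online sparse regression (Foster et al., 2016) has a single target, which is always revealed. In online sensor selection (Golovin et al., 2010) and bandit PCA (Kotłowski and Neu, 2019; Blanchard et al., 2026), the value of the chosen action is observed. The lower bound of Blanchard et al. also uses an adversary that revises a hidden structure. Filmus et al. (2024) separate oblivious from adaptive adversaries in bandit classification.

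Our shared predictor builds on online matrix prediction (Hazan et al., 2012), with the log-determinant regularizer of Christiano (2014). The idea that a regression can be evaluated with fewer samples than it takes to fit appears in Kong and Valiant (2018), and Foster et al. (2019) use it in bandits. Other borrowed tools are credited where they appear.

Section 2 sets up the model and Section 3 presents the estimator. Sections 4 and 5 give the two algorithms, and Section 6 the lower bounds. Section 7 contains the proofs and Section 8 concludes.

## 2 Model

Let $3\le K\le n$, with $n$ known. Errors are measured per arm, so we put

$$\langle u,v\rangle=\frac1K\sum_ju_jv_j,\qquad\|u\|^2=\langle u,u\rangle,\qquad\|u\|_1=\frac1K\sum_j|u_j|.$$

We write $[\,\cdot\,]_a^b$ for coordinatewise clipping to $[a,b]$, and $e_j$ for the standard basis vectors.

> **Correlated bandit with predictions.** For $t=1,\dots,n$:
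> 1. The environment fixes a hidden vector $x_t\in[-1,1]^K$.
> 2. The learner selects an *anchor* $i_t$ and a *probe* $j_t$, possibly equal.
> 3. It reads $x_{ti_t}$ and outputs $\hat x_t\in\mathbb R^K$.
> 4. It reads $x_{tj_t}$ and incurs the unobserved loss $\|x_t-\hat x_t\|^2$.

In the version with *triples* there are two probes, both read in step 4. The regret is

$$R_n=\mathbb E\Big[\sum_t\|x_t-\hat x_t\|^2-\min_{i}\min_{w\in[-n,n]^K}\sum_t\|x_t-x_{ti}w\|^2\Big].$$

Apart from the mild cap on $w$, the benchmark is $n/K$ times the smallest MSE (1) of the empirical second-moment matrix.

The environment is *oblivious* if the sequence is fixed before play. It is *adaptive* if $x_t$ may depend on everything that happened before round $t$.

Throughout, $C$ and $c$ in theorem statements are universal constants, and

$$q=\lceil2\log_2n\rceil,\qquad L=\lceil40\ln n\rceil,\qquad\beta=(Kn)^{-1/2}.$$

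For the upper bounds we assume that $n\ge16K$ and that $n$ exceeds a large constant. Otherwise, predicting zero already gives $R_n\le n=O(\sqrt{Kn})$. The symbol $\mathbb E_t$ conditions on all earlier rounds and on $x_t$.

**Rows.** We split each arm according to the size of its reading. A *row* is a pair $r=(i,k)\in[K]\times[q]$, with feature

$$z_{tr}=2^{k-1}x_{ti}\,\mathbf 1\{2^{-k}<|x_{ti}|\le2^{1-k}\}.$$

The row is *active* if $z_{tr}\ne0$, and then $\frac12<|z_{tr}|\le1$. Each arm has at most one active row. Define the gain of a coefficient vector $w$ by

$$g_{tr}(w)=\|x_t\|^2-\|x_t-z_{tr}w\|^2=2z_{tr}\langle w,x_t\rangle-z_{tr}^2\|w\|^2 .$$

Its sum over $t$ is maximized at $w_r=\sum_tz_{tr}x_t/\sum_tz_{tr}^2\in[-2,2]^K$, where $0/0=0$. Put

$$\Gamma_i=\sum_{r\in\{i\}\times[q]}\sum_tg_{tr}(w_r),\qquad\hat\Gamma=\sum_t\big(\|x_t\|^2-\|x_t-\hat x_t\|^2\big).$$

If arm $i$ has no active row, then $|x_{ti}|\le n^{-2}$, so the benchmark gains at most $2/n$ in that round. Hence

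$$R_n\le2+\mathbb E\big[\max_i\Gamma_i-\hat\Gamma\big].\tag{2}$$

Both of our algorithms predict $0$ when the anchor has no active row.

## 3 MSE Estimation

In this section the sequence is oblivious. Fix a row $r=(i,k)$ and suppress it in the notation. With complete data, one could use the ridge predictor $z_tv_t$, where

$$u_t=\sum_{s<t}z_sx_s,\qquad S_t=\lambda+\sum_{s<t}z_s^2,\qquad v_t=\frac{u_t}{S_t}\in[-2,2]^K,\qquad\lambda=\frac{8L}{\beta}.$$

Let $g_t(i)=g_{tr}(v_t)$ for the active row $r$ of arm $i$, and $g_t(i)=0$ if there is none. We will estimate $g_t(i)$, even when there are far too few samples to estimate $v_t$.

The anchor is drawn from a distribution $p_t$ that depends on the past and satisfies $p_t(i)\ge\beta$ for all $i$. Independently, draw a *mode* $m_t$. It equals $0$ with probability $1/2$, and each $k\in[q]$ with probability $1/(2q)$. With $I_s=\mathbf 1\{i_s=i\}/p_s(i)$, define

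$$\hat u_t=\sum_{s<t}2I_s\mathbf 1\{m_s=0\}\,z_sx_{sj_s}Ke_{j_s},\qquad\hat S_t=\lambda+\sum_{s<t}2I_s\mathbf 1\{m_s=0\}\,z_s^2 .$$

In mode $0$ the probe is uniform. In mode $k$ the probe is $j$ with probability proportional to $|\hat u_{tj}|$, where $\hat u_t$ belongs to row $(i_t,k)$; it is arbitrary if this vector is zero. These modes therefore revisit earlier partners of the anchor. For row $(i,k)$ set

$$Y_t=2q\,\mathbf 1\{m_t=k\}\,\|\hat u_t\|_1\operatorname{sgn}(\hat u_{tj_t})\,x_{tj_t},\qquad\hat Q_t=\sum_{s<t}2I_sz_sY_s .$$

Since $\|\hat u_t\|_1\le2\hat S_t$, we have

$$|Y_t|\le4q\hat S_t,\qquad\mathbb E_t[Y_t\mid i_t=i]=\langle\hat u_t,x_t\rangle.\tag{3}$$

Our estimate, computed in the active row of the anchor, is

$$\hat g_t=2z_tY_t/\hat S_t-z_t^2\big[\hat Q_t/\hat S_t^2\big]_0^4,\qquad|\hat g_t|\le12q .$$

Its accuracy is described by the observable quantities

$$B_t(i)=\frac L\beta+\beta\sum_{s<t}\frac1{p_s(i)},\qquad\epsilon_t(i)=\min\{1,B_t(i)/\hat S_t\},$$

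where $\hat S_t$ belongs to the active row of $i$. When there is no active row, $\hat g_t$ and $\epsilon_t(i)$ are zero.

**Proposition 1 (Evaluation without training).** *For an oblivious sequence, with probability at least $1-n^{-10}$, the following hold for all rounds $t$, all arms $i$ and all rows of $i$:*

$$S_t/2\le\hat S_t\le2S_t,\qquad|\hat S_t-S_t|\le2B_t(i),\qquad\big|\mathbb E_t[\hat g_t\mid i_t=i]-g_t(i)\big|\le90q\,\epsilon_t(i).$$

*Proof.* See Section 7.2.

## 4 Shared Regression

Both algorithms choose anchors by Exp3.P (Auer et al., 2002) with an extra bonus. After round $t$, this *selector* receives a reward $G_t\in[0,1]$ and bonuses $b_t(i)\in[0,1]$. It uses

$$J_t(i)=\frac{\mathbf 1\{i_t=i\}G_t+\beta+b_t(i)}{p_t(i)},\qquad p_t(i)=\beta+(1-K\beta)\frac{\exp\big(\frac\beta3\sum_{s<t}J_s(i)\big)}{\sum_{i'}\exp\big(\frac\beta3\sum_{s<t}J_s(i')\big)} .$$

The bonus compensates an arm that has been starved of data, in the spirit of Agarwal et al. (2017).

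All predictions come from one matrix, whose indices are the pairs $(r,h)$ with $r$ a row and $h\in[q]$, together with the arms $j\in[K]$. Its order is at most $2Kq^2$. Let $\mathcal M$ be the set of positive semidefinite matrices on these indices with diagonal entries at most $1$. Let $\mathrm{Br}$ be the Bregman divergence of $\Phi(M)=-\ln\det(I+M)$.

> **Shared Regression.** Set $M_1=0$ and $\eta=\sqrt{K/n}$. In round $t$:
> 1. Draw $i_t$ from the selector, and draw $m_t,j_t$ as in Section 3.
> 2. Work in the active row $r$ of $i_t$. Let $h$ be the least integer with $2^h\lambda\ge2\hat S_t$. Put $a_t=(r,h)$ and $f_t=z_t\sqrt{2^h\lambda n}/\hat S_t$. Predict $\hat x_{tj}=[f_tM_t(a_t,j)]_{-1}^1$.
> 3. Put $\nabla_t=2f_t(\hat x_{tj_t}-x_{tj_t})\mathbf 1\{m_t=0\}$ and
> $$M_{t+1}=\arg\min_{M\in\mathcal M}\big\{\eta\nabla_tM(a_t,j_t)+\mathrm{Br}(M,M_t)\big\}.$$
> 4. Give the selector $G_t=\frac12+\frac{\hat g_t-250q\,\epsilon_t(i_t)}{600q}$ and $b_t(i)=qL\beta$ for all $i$.

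If there is no active row, take $f_t=0$ and any $a_t$. We have $h\in[q]$ because $\lambda\le\hat S_t\le\lambda+2n/\beta$.

The selector is never told the loss of the predictions actually made. It is given a pessimistic estimate of the gain of the ridge predictor, and the matrix is responsible for keeping up with that predictor.

**Theorem 1.** *For every oblivious sequence, Shared Regression satisfies $R_n\le C\sqrt{Kn}\,\ln^4n$.*

**Corollary 1.** *Let $X_t\in\mathbb R^K$ be i.i.d. vectors with $1$-sub-Gaussian coordinates, each of variance at least $n^{-2}$. There is a learner using pairs such that*

$$\mathbb E\sum_t\|X_t-\hat X_t\|^2-\frac nK\min_i\mathcal E_i\le C\sqrt{Kn}\,\ln^5n .$$

*Proof.* See Section 7.3 for both statements.

## 5 Subspace Regression

An adaptive environment can alter exactly those partners that the estimator of Section 3 revisits. Our second algorithm uses only fresh uniform probes. It trains each arm separately, but within a small common subspace.

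A *dictionary* is a growing list $\phi_1,\phi_2,\dots$ that is orthonormal for $\langle\cdot,\cdot\rangle$. Its first $D_t\le D$ elements are available before round $t$, and $P_t$ is the projection onto their span. It has *residual* $\tau$ if

$$\sum_{s\le t}\langle v,x_s\rangle^2\le\tau\|v\|^2\quad\text{for all $t$ and all $v$ with }P_tv=0.\tag{4}$$

Each coefficient is fitted by a *scalar learner*. It keeps weights $W(c)$, initially $1$, on the multiples $c$ of $1/n$ in $[-2,2]$, and proposes their weighted mean $c_t$. On receiving a pair $(z,Y)$, it updates

$$W(c)\leftarrow W(c)\,\frac{\psi\big(2\alpha d(Y-zc_t)\big)}{1+36\alpha^2d^2},\qquad d=z(c-c_t),\quad\alpha=\tfrac1{90},\quad\psi(a)=a+\sqrt{1+a^2}.$$

This is the Prod rule of Cesa-Bianchi et al. (2007), made tolerant of heavy tails in the manner of Catoni (2012).

> **Subspace Regression.** Keep a scalar learner $(r,h,l)$ for each row $r$, each $h\in[q]$ and each $l\le D$. Put $\kappa=100qDL$. The *level* of arm $i$ is $h_t(i)=\lceil\log_2(1/p_t(i))\rceil\in[q]$. In round $t$:
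> 1. Draw $i_t$ from the selector and $j_t$ uniformly. Let $r$ be the active row of $i_t$, and let $h=h_t(i_t)$.
> 2. Predict $\hat x_t=\big[z_{tr}\sum_{l\le D_t}c_t^{(r,h,l)}\phi_l\big]_{-1}^1$.
> 3. With probability $2^{-h}/p_t(i_t)$, give $(z_{tr},\phi_{l,j_t}x_{tj_t})$ to learner $(r,h,l)$ for every $l\le D_t$. Skip this step if there is no active row.
> 4. Give the selector $G_t=1-(\hat x_{tj_t}-x_{tj_t})^2/4$. Set $b_t(i)=1$ if $t$ is among the first $\kappa$ rounds that $i$ spends at its current level, and $b_t(i)=0$ otherwise.

**Proposition 2.** *Suppose that $D\le n$ and that (4) holds with probability at least $1-n^{-10}$. Against any adaptive environment, Subspace Regression satisfies*

$$R_n\le C\big(L\sqrt{Kn}+L^3KD+L^4\tau\big).$$

*Proof.* See Section 7.4.

A complete basis has $D=K$ and $\tau=0$. Smaller dictionaries can be learned from uniformly sampled pairs. Such a pair wastes a round, because one of its members must serve as the anchor. With triples it is free.

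**Theorem 2.** *There are learners that, against every adaptive environment, satisfy*

*(a) $R_n\le C\min\{K^{1/3}n^{2/3},\,K^2+\sqrt{Kn}\}\ln^5n$ with pairs;*

*(b) $R_n\le C\sqrt{Kn}\,\ln^5n$ with triples.*

*Proof.* See Section 7.5.

## 6 Lower Bound

### The environment

Split the arms into a set $\mathcal A$ of size $\lceil K/2\rceil$ and its complement $\mathcal B$. Fix $a\in(0,1]$. Draw a hidden arm $i^\star$ uniformly from $\mathcal A$. Draw independent uniform angles $\vartheta_{1j}\in\mathbb R/2\pi\mathbb Z$ for $j\in\mathcal B$.

In round $t$, draw a fresh uniform sign $\zeta$ and a fresh uniform angle $\varphi$. Given these, the readings are independent signs with means

$$\frac\zeta2\ \text{ on }\mathcal A\setminus\{i^\star\},\qquad\frac{\zeta+\cos\varphi}2\ \text{ at }i^\star,\qquad a\cos(\varphi-\vartheta_{tj})\ \text{ at }j\in\mathcal B .$$

Given the state $(i^\star,\vartheta_t)$, every reading has mean zero. The only nonzero correlations between distinct arms are

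$$\rho_{ii'}=\frac14\ \ (i,i'\in\mathcal A),\qquad\rho_{i^\star j}=\frac a4\cos\vartheta_{tj},\qquad\rho_{jk}=\frac{a^2}2\cos(\vartheta_{tj}-\vartheta_{tk})\ \ (j,k\in\mathcal B).$$

Suppose the pulled pair is $\{i^\star,j\}$ with $j\in\mathcal B$, or $\{j,k\}\subset\mathcal B$ with $j<k$. Write its correlation as $\varrho\cos\chi$, where $(\varrho,\chi)$ is $(a/4,\vartheta_{tj})$ or $(a^2/2,\vartheta_{tj}-\vartheta_{tk})$ respectively. Let $y$ be the product of the two readings. The environment then moves one angle:

$$\vartheta_{t+1,j}=\vartheta_{tj}+y\varrho\sin\chi.\tag{5}$$

All other angles stay fixed, and other pairs cause no move.

The map (5) carries the learner's posterior back to the uniform distribution, as in posterior matching (Shayevitz and Feder, 2011). Its steps are small and nearly cancel, so the initial angles keep providing a good predictor for $i^\star$.

### Main result

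**Theorem 3.** *Let $3\le K\le n$.*

*(a) For every learner using pairs or triples, there is an i.i.d. environment on $\{-1,1\}^K$, and hence an oblivious sequence, with $R_n\ge c\sqrt{Kn}$. The same lower bound holds for the quantity in Corollary 1, with unit-variance Gaussian arms.*

*(b) For a suitable $a$, the environment above forces every learner using pairs to have*

$$R_n\ge\tfrac1{1152}\min\{K^2,\,K^{1/3}n^{2/3}\}.$$

*Proof.* See Section 7.6.

Parts (a) and (b) together give the lower bound $c\min\{K^{1/3}n^{2/3},K^2+\sqrt{Kn}\}$ for pairs against adaptive environments. This completes the table in Section 1. The gap to the oblivious rate is widest at $n=K^{5/2}$, where the two rates are $K^2$ and $K^{7/4}$.

## 7 Proofs

In the proofs of Theorem 1 and Proposition 2, the sums whose expectations we take are $O(n^3)$ in absolute value. Discarding an event of probability $O(n^{-10})$ therefore costs $O(1)$.

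### 7.1 Two auxiliary lemmas

**Lemma 1.** *Let $\xi_s$ be determined by the end of round $s$, with $|\xi_s|\le1/\theta$. With probability at least $1-2e^{-L}$, for all $t$,*

$$\Big|\sum_{s<t}(\xi_s-\mathbb E_s\xi_s)\Big|\le\theta\sum_{s<t}\mathbb E_s\xi_s^2+L/\theta.$$

*If instead $|\xi_s|\le A\,\mathbf 1\{i_s=i\}/p_s(i)$ for a deterministic $A$, then with the same probability the left side is at most $AB_t(i)$ for all $t$.*

*Proof.* We have $e^y\le1+y+y^2$ for $|y|\le1$. Hence $\exp\sum_{s<t}\big(\pm\theta(\xi_s-\mathbb E_s\xi_s)-\theta^2\mathbb E_s\xi_s^2\big)$ is a supermartingale for either sign, and Ville's inequality gives the first claim. For the second, apply the first to $\xi_s/A$ with $\theta=\beta$. ∎

**Lemma 2.** *Let $\mu_t(i)=\mathbb E_t[G_t\mid i_t=i]$. The selector satisfies*

$$\mathbb E\max_i\sum_t\Big(\mu_t(i)+\frac{b_t(i)}{p_t(i)}\Big)\le\mathbb E\sum_t\mu_t(i_t)+2\,\mathbb E\sum_{t,i}b_t(i)+2L\sqrt{Kn}.$$

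*Proof.* Put $\gamma=K\beta\le1/4$ and $J^*=\max_i\sum_tJ_t(i)$. We have $0\le p_t(i)J_t(i)\le3$, so $\beta J_t(i)/3\le1$. The usual potential bound for exponential weights gives

$$(1-\gamma)J^*\le\frac{3\ln K}\beta+\sum_{t,i}p_t(i)\Big(J_t(i)+\frac\beta3J_t(i)^2\Big)\le\frac{3\ln K}\beta+\sum_tG_t+\beta Kn+\sum_{t,i}b_t(i)+\gamma J^* .$$

Since $(1-2\gamma)^{-1}\le1+4\gamma\le2$, it follows that

$$J^*\le\sum_tG_t+2\sum_{t,i}b_t(i)+(6+6\ln K)\sqrt{Kn}.$$

Apply Lemma 1 to $\mathbf 1\{i_t=i\}G_t/p_t(i)$ for each $i$. Outside an event of probability $2Ke^{-L}$, the maximum in the statement is at most $J^*+L/\beta$. It is always at most $2n^2$. Taking expectations finishes the proof. ∎

### 7.2 Proof of Proposition 1

Fix a row of arm $i$ and write $B_t=B_t(i)$. We use Lemma 1 at most $n^4$ times in total, so a union bound gives the stated probability.

First take $\xi_s=2I_s\mathbf 1\{m_s=0\}z_s^2$, whose conditional mean is $z_s^2$. The second part of Lemma 1 gives $|\hat S_t-S_t|\le2B_t$. Also $\mathbb E_s\xi_s^2\le2z_s^2/\beta$, so the first part with $\theta=\beta/4$ gives

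$$|\hat S_t-S_t|\le\tfrac12\sum_{s<t}z_s^2+4L/\beta=S_t/2 .$$

Next fix $t$ and take $\xi_s=2I_s\mathbf 1\{m_s=0\}z_sx_{sj_s}x_{tj_s}$. This choice is allowed because $x_t$ is fixed in advance. Its conditional mean is $z_s\langle x_s,x_t\rangle$, so

$$|\langle\hat u_t-u_t,x_t\rangle|\le2B_t.\tag{6}$$

Finally fix $t$ and, for $s<t$, take $\xi_s=2I_sz_sY_s\mathbf 1\{\hat S_s\le2S_s\}$. By (3), $|\xi_s|\le16qS_tI_s$. On the events already obtained, all the indicators equal one. Thus

$$\Big|\hat Q_t-\sum_{s<t}2z_s\langle\hat u_s,x_s\rangle\Big|\le16qS_tB_t .$$

Now $\|u_t\|^2=\sum_{s<t}\big(2z_s\langle u_s,x_s\rangle+z_s^2\|x_s\|^2\big)$ and $\sum_{s<t}|z_s|\le2S_t$. Together with (6), this yields

$$\big|\hat Q_t-\|u_t\|^2\big|\le16qS_tB_t+8S_tB_t+S_t\le25qS_tB_t .$$

Using $\|v_t\|\le2$ and $S_t\le2\hat S_t$, we obtain

$$\Big|\frac{\langle\hat u_t,x_t\rangle}{\hat S_t}-\langle v_t,x_t\rangle\Big|\le\frac{6B_t}{\hat S_t},\qquad\Big|\frac{\hat Q_t}{\hat S_t^2}-\|v_t\|^2\Big|\le\frac{25qS_tB_t+4|S_t^2-\hat S_t^2|}{\hat S_t^2}\le\frac{74qB_t}{\hat S_t}.$$

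Clipping to $[0,4]$ cannot increase the second error. By (3), the bias of $\hat g_t$ is therefore at most $86qB_t/\hat S_t$. It is also at most $12$, because both inner-product terms lie in $[-2,2]$ and both quadratic terms lie in $[0,4]$. ∎

### 7.3 Proofs of Theorem 1 and Corollary 1

**The ridge predictors are good.** Fix a row and put

$$V_t=\max_w\{2\langle w,u_t\rangle-S_t\|w\|^2\}.$$

Completing the square gives $V_{t+1}-V_t=g_{tr}(v_t)+z_t^2\|x_t-z_tv_t\|^2/S_{t+1}$. Moreover $V_1=0$, $V_{n+1}\ge\sum_tg_{tr}(w_r)-4\lambda$, and $\sum_tz_t^2/S_{t+1}\le\ln(1+n)$. Summing over the rows of arm $i$, we get

$$\sum_tg_t(i)\ge\Gamma_i-q\big(4\lambda+9\ln(1+n)\big).\tag{7}$$

**The matrix keeps up with them.** Define vectors $y_s$ on the index set of $\mathcal M$ by

$$y_s(j)=\frac{x_{sj}}{\sqrt n},\qquad y_s(r,h)=\frac{z_{sr}\,\mathbf 1\{S_{s+1,r}\le2^h\lambda\}}{\sqrt{2^h\lambda}} .$$

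Let $U_t=\sum_{s<t}y_sy_s^{\top}$. Then $0=U_1\preceq U_2\preceq\cdots$, and all these matrices lie in $\mathcal M$.

For $M\in\mathcal M$ and $N=I+M$, the second derivative of $\Phi$ in a symmetric direction $H$ is

$$\|N^{-1/2}HN^{-1/2}\|_F^2\ge\frac{H(a,j)^2}{N(a,a)N(j,j)}\ge\frac{H(a,j)^2}4 .$$

Hence $\mathrm{Br}(M',M)\ge(M'-M)(a,j)^2/8$ on $\mathcal M$. The optimality condition for $M_{t+1}$ then gives

$$\eta\nabla_t\,(M_t-U_t)(a_t,j_t)\le\mathrm{Br}(U_t,M_t)-\mathrm{Br}(U_t,M_{t+1})+2\eta^2\nabla_t^2 .$$

The function $\Phi$ is decreasing in the semidefinite order, and $(I+M)^{-1}\preceq I$. Therefore

$$\mathrm{Br}(U_{t+1},M)-\mathrm{Br}(U_t,M)\le\operatorname{tr}(U_{t+1}-U_t).$$

Telescoping, with $\operatorname{tr}U_{n+1}\le2Kq^2$, gives

$$\sum_t\nabla_t\,(M_t-U_t)(a_t,j_t)\le2q^2\sqrt{Kn}+2\eta\sum_t\nabla_t^2.\tag{8}$$

In a round with an active row, $f_t^2\le4n/\hat S_t$ and $\sqrt{Kn}\le\min\{B_t(i_t),\hat S_t\}$. It follows that $2\eta\nabla_t^2\le128\,\epsilon_t(i_t)\mathbf 1\{m_t=0\}$.

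Put $x^\circ_{tj}=f_tU_t(a_t,j)$. For scalars $x\in[-1,1]$ and $\hat x=[\tilde x]_{-1}^1$, we have

$$(\hat x-x)^2-(x^\circ-x)^2\le2(\hat x-x)(\hat x-x^\circ)\le2(\hat x-x)(\tilde x-x^\circ).$$

Given the anchor, mode $0$ has probability $1/2$ and its probe is uniform. Taking expectations in (8) therefore yields

$$\mathbb E\sum_t\Big(\|x_t-\hat x_t\|^2-\|x_t-x_t^\circ\|^2-128\,\epsilon_t(i_t)\Big)\le4q^2\sqrt{Kn}.$$

On the event of Proposition 1, we have $S_t\le2\hat S_t\le2^h\lambda$ for $a_t=(r,h)$. Thus $x_t^\circ=z_tu_t/\hat S_t$, which gives $\|x_t^\circ\|\le4$ and

$$\|x_t^\circ-z_tv_t\|\le2|S_t-\hat S_t|/\hat S_t\le4\,\epsilon_t(i_t).$$

The losses of $x_t^\circ$ and $z_tv_t$ consequently differ by at most $32\,\epsilon_t(i_t)$. We conclude that

$$\mathbb E\,\hat\Gamma\ge\mathbb E\sum_t\big(g_t(i_t)-160\,\epsilon_t(i_t)\big)-O(q^2\sqrt{Kn}).\tag{9}$$

**The selector competes with the best arm.** On the same event, for every $i$,

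$$g_t(i)-340q\,\epsilon_t(i)\le600q\big(\mu_t(i)-\tfrac12\big)\le g_t(i)-160\,\epsilon_t(i).$$

Let $i$ maximize $\Gamma_i$. Multiplying Lemma 2 by $600q$ and using (9), we obtain

$$\mathbb E\sum_t\Big(g_t(i)-340q\,\epsilon_t(i)+\frac{600q^2L\beta}{p_t(i)}\Big)\le\mathbb E\,\hat\Gamma+O(q^2L\sqrt{Kn}).\tag{10}$$

In an active row, $1/\hat S_t\le16z_t^2/S_{t+1}$ on this event. Hence

$$\sum_t\epsilon_t(i)\le16q\ln(1+n)\,B_{n+1}(i)\le qL\Big(L\sqrt{Kn}+\beta\sum_t\frac1{p_t(i)}\Big).$$

The bonus in (10) absorbs the terms $1/p_t(i)$. This leaves $\sum_tg_t(i)\le\mathbb E\,\hat\Gamma+O(q^2L^2\sqrt{Kn})$. Theorem 1 now follows from (7) and (2). ∎

**Proof of Corollary 1.** Let $X_t'$ be $X_t$ clipped to $[-\sqrt L,\sqrt L]$. Run Shared Regression on $X_t'/\sqrt L$ and multiply its predictions by $\sqrt L$. Conditionally on the sequence, Theorem 1 bounds the regret on $X'$ by $CL\sqrt{Kn}\ln^4n$.

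The optimal coefficients in (1) have size at most $\sigma_j/\sigma_i\le n$, so they belong to the benchmark class. A coordinate is clipped with probability at most $2n^{-20}$, and Cauchy–Schwarz gives $\mathbb E(X_{tj}-X'_{tj})^2=O(n^{-10})$. Passing from $X'$ to $X$ thus changes the root-mean-square error of the learner, and of the optimal predictor, by $O(n^{-4})$ in each round. Both errors are $O(\sqrt L)$, so the total losses change by $O(1)$. ∎

### 7.4 Proof of Proposition 2

**Lemma 3.** *Let $z_t,y_t\in[-1,1]$ be determined by the past and $x_t$. Suppose that, whenever $z_t\neq0$, a scalar learner receives $(z_t,Y_t)$ with conditional probability $\pi$. Suppose also that, given receipt, $Y_t$ has mean $y_t$ and second moment at most $1$. Then, with probability at least $1-10ne^{-L}$,*

$$\sum_t\big[(y_t-z_tc_t)^2-(y_t-z_tc)^2\big]\le200L/\pi\qquad\text{for all }c\in[-2,2].$$

*Proof.* Fix a grid point $c$, and let $\Delta_t(c)$ be the summand. Put

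$$d=z_t(c-c_t),\qquad a=2\alpha d(y_t-z_tc_t),\qquad s=18\alpha^2d^2.$$

Then $|a|\le1/2$, $s\le1/2$ and $\alpha\Delta_t(c)=a-5s$. Given receipt, the argument of $\psi$ has mean $a$ and second moment at most $2s$.

We have $\psi(u)\le1+u+u^2/2$ and $1/\psi(u)=\psi(-u)$. So, given receipt,

$$\mathbb E\frac{W_{t+1}(c)}{W_t(c)}\le\frac{1+a+s}{1+2s}\le1+a,\qquad\mathbb E\frac{W_t(c)}{W_{t+1}(c)}\le(1-a+s)(1+2s)\le1-\alpha\Delta_t(c).$$

The weighted sum of $a$ over the grid vanishes, because $c_t$ is the weighted mean. By the first bound, $\sum_cW_t(c)$ is a supermartingale. By the second, $\exp\big(\pi\alpha\sum_{t'<t}\Delta_{t'}(c)\big)/W_t(c)$ is a supermartingale for each $c$.

By Markov's inequality, all of these end below $e^L$, except with probability $2(4n+1)e^{-L}$. In that case $\sum_t\Delta_t(c)\le180L/\pi$ on the grid. Rounding a general $c$ to the grid costs at most $6$. ∎

**Lemma 4.** *If (4) holds, then $\sum_tg_{tr}\big((I-P_t)w\big)\le2+4q^3\tau$ for every row $r$ and every $w$ with $\|w\|\le2$.*

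*Proof.* We begin with a dyadic argument of Rademacher–Menshov type. We claim that, for every interval $[a,b]$ of at most $2^m$ rounds,

$$\Big(\sum_{t=a}^b\langle(P_b-P_t)v,x_t\rangle^2\Big)^{1/2}\le m\sqrt\tau\,\|(P_b-P_a)v\| .$$

This is trivial for $m=0$. Otherwise, split the interval into $[a,c]$ and $[c+1,b]$, each of at most $2^{m-1}$ rounds. For $t\le c$, write $P_b-P_t=(P_b-P_c)+(P_c-P_t)$. By (4), the first part contributes at most $\sqrt\tau\|(P_b-P_c)v\|$. By induction, what remains on the two halves contributes at most

$$(m-1)\sqrt\tau\,\big(\|(P_c-P_a)v\|^2+\|(P_b-P_{c+1})v\|^2\big)^{1/2}.$$

Orthogonality proves the claim. Applying it to $[1,n]$, and applying (4) to $(I-P_n)v$, we get

$$\sum_t\langle(I-P_t)v,x_t\rangle^2\le q^2\tau\|v\|^2.\tag{11}$$

Now put $w_t=(I-P_t)w$, whose norm is nonincreasing in $t$. Rounds with $\|w_t\|\le1/n$ contribute at most $2$ to the sum in the lemma. The other rounds form at most $q$ intervals, on each of which $\|w_t\|$ varies by a factor of at most $2$.

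Let $v$ be the first $w_t$ of such an interval. On that interval $w_t=(I-P_t)v$, and maximizing over $z_{tr}$ gives

$$g_{tr}(w_t)\le\frac{\langle w_t,x_t\rangle^2}{\|w_t\|^2}\le\frac{4\langle(I-P_t)v,x_t\rangle^2}{\|v\|^2}.$$

By (11), each interval contributes at most $4q^2\tau$. ∎

**Proof of Proposition 2.** Define $\Gamma_i^P$ like $\Gamma_i$, with $g_{tr}(P_tw_r)$ in place of $g_{tr}(w_r)$. By orthogonality, $g_{tr}(w)=g_{tr}(P_tw)+g_{tr}((I-P_t)w)$. When (4) holds, Lemma 4 therefore gives

$$\Gamma_i\le\Gamma_i^P+2q+4q^4\tau.\tag{12}$$

Apply Lemma 3 to each learner $(r,h,l)$, where $r=(i,k)$, with

$$z_t=z_{tr}\mathbf 1\{h_t(i)=h,\ l\le D_t\},\qquad y_t=\langle\phi_l,x_t\rangle\mathbf 1\{l\le D_t\},\qquad\pi=2^{-h}.$$

The moment conditions hold because the probe is uniform and $\|\phi_l\|=1$. With probability at least $1-n^{-10}$, the conclusion holds for all the learners.

Let $\hat\gamma_t(i)$ be the gain that step 2 would produce in round $t$ with anchor $i$. Consider the $n_h$ rounds that arm $i$ spends at level $h$. On these rounds, $\sum\hat\gamma_t(i)$ falls short of the corresponding part of $\Gamma_i^P$ by at most

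$$\min\{4n_h,\ 200qDL\,2^h\}.$$

The first bound holds because losses are at most $4$. For the second, note that clipping only reduces the loss, expand in the dictionary, and use Lemma 3 with $c=\langle\phi_l,w_r\rangle$.

On the same rounds, $4\sum b_t(i)/p_t(i)\ge4\min\{n_h,\kappa\}2^{h-1}$, which is at least the displayed minimum. Summing over levels, we get for all $i$

$$\Gamma_i^P\le\sum_t\Big(\hat\gamma_t(i)+\frac{4b_t(i)}{p_t(i)}\Big).$$

Finally, $4\mu_t(i)=4-\|x_t\|^2+\hat\gamma_t(i)$ and $\sum_{t,i}b_t(i)\le Kq\kappa$. Lemma 2 gives

$$\mathbb E\big[\max_i\Gamma_i^P-\hat\Gamma\big]\le8Kq\kappa+8L\sqrt{Kn}+O(1).$$

Combining this with (12) and (2) completes the proof. ∎

### 7.5 Proof of Theorem 2

The fixed dictionary $\phi_l=\sqrt K e_l$, $l\in[K]$, has $\tau=0$. With it, Proposition 2 gives $R_n=O(L\sqrt{Kn}+L^3K^2)$.

For the remaining bounds we learn a dictionary, following the idea of online PCA with spectral error (Karnin and Liberty, 2015). Suppose that each round, independently with probability $\nu\ge K/n$, provides a *survey*: the readings of two independent uniform arms $j,j'$. Put

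$$\Sigma_t=\frac1K\sum_{s<t}x_sx_s^\top,\qquad\hat\Sigma_t=\sum_{\text{surveys }s<t}\frac K{2\nu}\,x_{sj}x_{sj'}\big(e_je_{j'}^\top+e_{j'}e_j^\top\big).$$

Then $\langle v,\Sigma_tv\rangle=\sum_{s<t}\langle v,x_s\rangle^2$ and $\operatorname{tr}\Sigma_t\le n$. The difference $\hat\Sigma_t-\Sigma_t$ is a martingale. Its increments have operator norm at most $2K/\nu$ and conditional second moment at most $(K/\nu)I$.

We use the matrix Freedman inequality (Tropp, 2011). Consider a symmetric $K\times K$ martingale started at zero, with increments of norm at most $A$ and predictable quadratic variation of norm at most $V$. The probability that its norm ever reaches $\sigma$ is at most

$$2K\exp\Big(-\frac{\sigma^2/2}{V+A\sigma/3}\Big).$$

Here $V=Kn/\nu$ and $A\le2\sqrt V$. Take $\sigma=3L\sqrt{Kn/\nu}$. With probability at least $1-n^{-10}$, we have $\|\hat\Sigma_t-\Sigma_t\|_{\rm op}\le\sigma$ for all $t$.

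Set $D=\lceil n/\sigma\rceil$, so that $KD\le2\sqrt{Kn}$. Before round $t$, repeatedly append to the dictionary a unit vector $\phi$ that is orthogonal to it and satisfies $\langle\phi,\hat\Sigma_t\phi\rangle>2\sigma$. Stop when no such vector exists or when the size reaches $D$.

On the event above, every appended vector has $\langle\phi,\Sigma_{n+1}\phi\rangle>\sigma$. The trace bound allows fewer than $n/\sigma$ such vectors, so the cap is never reached. Hence $P_tv=0$ implies $\langle v,\Sigma_{t+1}v\rangle\le(3\sigma+1)\|v\|^2$. Thus (4) holds with $\tau=4\sigma$.

*Triples.* Draw both probes uniformly. They form a survey, and the first also serves as the probe of Subspace Regression. Then $\nu=1$, and Proposition 2 gives (b).

*Pairs.* With probability $\nu$, spend the round on a survey and predict $0$. In such a round, advance Subspace Regression on the zero vector, which requires no readings. It then faces an adaptive sequence $x_t'\in\{x_t,0\}$, for which (4) still holds.

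Restoring the zeroed vectors adds at most $\nu n$ to the learner's expected loss, and cannot reduce the benchmark. Hence

$$R_n\le\nu n+O\big(L^5\sqrt{Kn/\nu}\big).$$

The choice $\nu=(K/n)^{1/3}$ gives $R_n=O(L^5K^{1/3}n^{2/3})$. Using whichever of the two dictionaries has the smaller bound proves (a). ∎

### 7.6 Proof of Theorem 3

**Part (a).** We adapt the standard argument of Auer et al. (2002). In problem $m\in[K]$, let $a_m=\frac12+\delta$ and $a_j=\frac12$ for $j\ne m$, where $\delta\le\frac14$. In problem $0$, all $a_j$ equal $\frac12$.

In the binary case, $Z$ is a uniform sign and the $X_j$ are conditionally independent signs with means $a_jZ$. In the Gaussian case, $X_j=a_jZ+(1-a_j^2)^{1/2}Z_j$, with $Z$ and the $Z_j$ independent standard normals. In both cases $\mathbb E[X_j\mid X_i]=a_ia_jX_i$ for $i\neq j$. So no prediction from anchor $i$ has expected loss below $\mathcal E_i/K$. In problem $m$, for $i\ne m$,

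$$\mathcal E_i-\mathcal E_m=\tfrac14(K-2)\big(a_m^2-\tfrac14\big)\ge K\delta/12 .$$

Let $N_m$ count the rounds in which $m$ is pulled, so that $\sum_mN_m\le3n$. For the analysis, append the values of $Z$ to the transcript. The chain rule then gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_m)\le c_0\delta^2\,\mathbb E_0N_m$ for a universal $c_0$.

By Pinsker's and Jensen's inequalities, the expected fraction of rounds anchored at $m$ in problem $m$, averaged over $m$, is at most

$$\frac1K+\sqrt{\frac{3c_0\delta^2n}{2K}}.$$

This is at most $2/3$ when $\delta$ is a small constant times $\sqrt{K/n}$. Some problem therefore has regret at least $n\delta/36$.

**Part (b): the state stays hidden.** Let $\mathcal H_t$ consist of the learner's random seed and its readings before round $t$. We claim that, given $\mathcal H_t$, the state $(i^\star,\vartheta_t)$ is uniform on $\mathcal A\times(\mathbb R/2\pi\mathbb Z)^{\mathcal B}$.

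This holds at $t=1$. Assume it at time $t$, and condition on $\mathcal H_t$ and $i^\star$. The pulled pair is then determined.

If the pair triggers (5), then each of its four outcomes has joint density $\frac14(1+y\varrho\cos\chi)$ with the angles, relative to the uniform measure. With the other angles fixed, (5) is a diffeomorphism of the circle whose derivative is exactly $1+y\varrho\cos\chi$. After the move, the joint density is therefore the constant $\frac14$.

If the pair does not trigger (5), its readings do not depend on the angles.

In either case the new angles are uniform and independent of the readings. The readings of two distinct arms are mean-zero signs, with correlation $\frac14$ if both arms lie in $\mathcal A$ and $0$ otherwise. This law does not depend on $i^\star$, and neither does that of a single reading. The claim follows.

**The learner's loss.** By the claim, the correlations given $\mathcal H_t$ are $\frac14$ within $\mathcal A$ and $0$ for all other distinct arms. Put $\Delta=(|\mathcal A|-1)/(16K)\ge1/64$. Let $N$ be the expected number of rounds anchored in $\mathcal B$. Then

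$$\mathbb E\sum_t\|x_t-\hat x_t\|^2\ge n\Big(1-\frac1K-\Delta\Big)+\Delta N .$$

Consider arm $i^\star$ with coefficient $1$ on itself, $\frac14$ on the rest of $\mathcal A$, and $0$ on $\mathcal B$. Its expected loss is $n(1-\frac1K-\Delta)$. Hence

$$R_n\ge N/64.\tag{13}$$

**The angles move slowly.** Let $F_{tj}=1-\cos(\vartheta_{tj}-\vartheta_{1j})$. Given the entire past, including the state, a step in (5) has size at most $\varrho$. Its mean is $\varrho^2\sin\chi\cos\chi$. By Taylor's theorem, the step raises $F_{tj}$ by at most $\varrho^2$ in expectation.

By the claim, a round pairs $i^\star$ with an arm of $\mathcal B$ with probability at most $2/K$. The expected number of pairs inside $\mathcal B$ is at most $N$. Thus, for every $t$,

$$\sum_{j\in\mathcal B}\mathbb EF_{tj}\le\frac{a^2n}{8K}+\frac{a^4N}4 .$$

**A better comparator.** Change the coefficients of $i^\star$ on $\mathcal B$ to $w_j=\frac a4\cos\vartheta_{1j}$. In round $t$, this lowers the expected loss by

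$$\frac{a^2}{16K}\sum_{j\in\mathcal B}\mathbb E\Big[\cos^2\vartheta_{tj}-(\cos\vartheta_{tj}-\cos\vartheta_{1j})^2\Big].$$

We have $\mathbb E\cos^2\vartheta_{tj}=\frac12$, $(\cos\vartheta_{tj}-\cos\vartheta_{1j})^2\le2F_{tj}$ and $|\mathcal B|\ge K/3$. Therefore

$$R_n\ge\frac{na^2}{16K}\Big(\frac K6-\frac{a^2n}{4K}-\frac{a^4N}2\Big).\tag{14}$$

Choose $a^2=\min\{K^2/(6n),(K/n)^{1/3}\}$. If $N\le K/(12a^4)$, then (14) gives $R_n\ge na^2/192$. Otherwise $N\ge K^{1/3}n^{2/3}/12$, and (13) applies. Both cases give the stated bound. ∎

## 8 Conclusions

We determined, up to logarithmic factors, the regret of predicting all the arms of a correlated bandit from one of them. When the readings do not react to the learner, the unknown regression coefficients cost only logarithmic factors beyond an ordinary $K$-armed bandit. When they do react, pairs can cost up to a further factor of $K^{1/4}$, and triples remove this factor.

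We have not optimized the constants or the logarithms. Our lower bounds use the fact that the learner, like the benchmark, predicts from a single reading. The rates for a learner that may also use its probe in the prediction remain open, as do the rates against the best subset of several arms.

## References

- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- M. Blanchard, D. Ostrovskii and A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
- V. P. Boda and Prashanth L. A. Correlated bandits or: How to minimize mean-squared error online. arXiv:1902.02953, 2019.
- O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
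- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- P. Christiano. Online local learning via semidefinite programming. STOC, 2014.
- Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453, 2024.
- D. P. Foster, S. Kale and H. Karloff. Online sparse linear regression. COLT, 2016.
- D. J. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
- A. Ghosh, Prashanth L. A., D. Sen and A. Gopalan. Minimum mean-squared error estimation with bandit feedback. arXiv:2203.16810, 2022.
- D. Golovin, M. Faulkner and A. Krause. Online distributed sensor selection. IPSN, 2010.
- E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.
- Z. Karnin and E. Liberty. Online PCA with spectral bounds. COLT, 2015.
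- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- W. Kotłowski and G. Neu. Bandit principal component analysis. COLT, 2019.
- O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory*, 2011.
- J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
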